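# Finding the Source from Structure Alone: Asymptotically Optimal Detection on Trees with Log-Concave Delays

Claude

*Autonomous unpublished manuscript*

Source estimators are built from structural features of the infected graph, in the hope that richer features will detect the source more often. This article identifies features beyond which nothing can be gained. We study susceptible-infected spreading on trees, with i.i.d. log-concave delays (including exponential ones) and an unknown starting time, as the infection size $N$ tends to infinity. On every supercritical Galton–Watson network whose degree law has a finite third moment, the rounded subtree proportions within distance $r$ of the centroid suffice to come within $O(e^{-cr})$ of the optimal detection probability. An $O(N)$-time algorithm achieves this from the unlabeled infected tree, knowing neither the degree law nor the delay law. It also comes within $O(e^{-cr}+K^{-c})$ of an oracle that knows the model and the network and watches the epidemic from the $K$-th infection onward. On every fixed infinite tree of bounded degree, with known model and prior, one electrical average of the infection depth per branch is likewise asymptotically sufficient. These results also hold for ranked lists of any fixed length. Finally, the optimal detection probability can exceed that of rumor centrality and of infected tree entropy by an arbitrarily large factor.

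CCS Concepts: • **Mathematics of computing** → **Probability and statistics**; • **Networks** → **Network algorithms**

Additional Key Words and Phrases: Source detection, sufficient statistics, branching processes, log-concavity

## 1 INTRODUCTION

A rumor or a virus spreads from one node of a network, and an observer later sees the infected nodes. Shah and Zaman [20] showed that on regular trees with exponential delays, the most likely source maximizes rumor centrality, a function of subtree sizes. When the degrees vary or the delays are not exponential, their likelihood formula no longer applies.

Zhang et al. [25] argued that such networks call for richer features. Their infected tree entropy (ITE) estimator minimizes a code length that also involves branch volumes and edges to uninfected nodes. Since timestamps are hard to obtain, their aim was to use the available structure as fully as possible. This raises three questions. Which features exhaust the information in a snapshot? Can they be used optimally in linear time without knowing the model? How much is lost by not having timestamps?

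We answer these questions for large outbreaks on trees with log-concave delays. The main tool compares two ways of learning when the branches at distance $r$ were entered. One uses all infection times deep inside the branches, and the other uses one noisy number per branch. We show that the information lost by the second is at most a constant times that lost by the first, however many branches there are. The first loss vanishes by martingale convergence, so the second does too.

Our contributions are the following.

— On supercritical Galton–Watson networks with a finite third degree moment, subtree proportions near the centroid are asymptotically sufficient, with an error exponentially small in the radius. A model-free linear-time algorithm attains this guarantee. Volumes and boundary edges add nothing in the limit, and timestamps of all but the first $K$ infections add $O(K^{-c})$.

— On every infinite tree of bounded degree, including bounded-degree geometric trees, flow-weighted infection depths are asymptotically sufficient. No growth or symmetry condition is needed. Here the estimator knows the tree, the delay law and the prior.

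— Rumor centrality and ITE can fall short of the optimum by an unbounded factor, already with exponential delays and degrees 2 and 3.

**Organization.** Section 2 reviews earlier work. Sections 3 and 4 define the estimators and the algorithm. Section 5 states the main results, and Section 6 compares them with baselines. Section 7 contains the proofs, and Section 8 concludes.

## 2 RELATED WORKS

### 2.1 Source Detection in Networks

Shah and Zaman [21] proved that rumor centrality has positive detection probability on random expanding trees with general delays. Bounded confidence sets are known for regular trees [14] and attachment trees [4, 7], with essentially optimal sizes for uniform attachment [1]. Crane and Xu [9] computed the exact posterior under shape exchangeability, which covers uniform attachment, linear preferential attachment, and regular trees with exponential delays. To our knowledge, no estimator based on a bounded summary was known to approach the optimum on heterogeneous random trees, even with a known model.

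Code lengths were used to score sources in [19, 25], simulation to build confidence sets in [10], and timestamps in [18]. We borrow the code-length viewpoint and the use of simulation.

### 2.2 Information at the Boundary of a Tree

The closest sufficiency result is due to Evans, Grübel and Wakolbinger [11]. They showed that limiting subtree proportions generate the tail σ-field of several trees driven by independent urns, such as binary search trees and random recursive trees. Our processes have no such urn structure in general. Tail σ-fields of branching populations observed without their genealogy are discussed in [8, 13].

For binary broadcasting on trees, noisy boundary data are asymptotically as good as exact data. Mossel, Neeman and Sly [16] proved this at high signal strength, and Yu and Polyanskiy [24] in general. Proposition 1 below is an analogue for infection times. Weighting boundary data by an electrical flow comes from Evans, Kenyon, Peres and Schulman [12]. Our analytic inputs are the Brascamp–Lieb inequality [6], a Fisher information bound of Bobkov, Chistyakov and Götze [5], and the shift-splitting idea behind Stam's inequality [22].

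## 3 INFORMATION SOURCE ESTIMATOR

Table 1. Notation

| Notation | Meaning |
|---|---|
| $v^*$, $\sigma_x$ | source, infection time of $x$ |
| $G_N$, $t_N$ | tree of the first $N$ infected nodes, time of the $N$-th infection |
| $o$, $\lvert x\rvert$, $B_r$ | reference node, distance from $o$, ball of radius $r$ about $o$ |
| $e^-$, $e^+$ | endpoints of an edge nearer to and farther from $o$ |
| $T_w$ | subtree rooted at $w$, away from $o$ |
| $A_r$ | nodes $w$ with $\lvert w\rvert=r$ that are *alive*, meaning that $T_w$ is infinite |
| $[s]$ | the vector $s$ modulo adding one constant to all coordinates |

### 3.1 Spreading Model

The network is a locally finite tree $\mathcal G$. Its edges carry i.i.d. delays $X_e$ with a log-concave density $f$ on $(0,\infty)$, and $\sigma_x$ is the total delay on the path from $v^*$ to $x$. Examples are the exponential and uniform laws, and the gamma and Weibull laws of shape at least 1. Such an $f$ has finite total variation $b$ and satisfies $f(x)\le Ce^{-cx}$. Positive constants $C,c$ may depend on the model and change from line to line.

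### 3.2 Source Detection Problem

A *$j$-list rule* is a possibly randomized rule that returns at most $j$ nodes. Its *accuracy* is the probability that the list contains $v^*$. For $j=1$ this is the detection probability.

*Definition 1 (Oracle).* The $K$-oracle knows the model, $\mathcal G$, $G_K$, and $\sigma_x-t_K$ for every $x\notin G_K$. It is not told the starting time. Let $\mathrm{Or}_j(K)$ be its best accuracy.

For $N\ge K$, these data determine the data of the $N$-oracle. Hence $\mathrm{Or}_j(K)$ decreases to a limit $\mathrm{Or}_j$. No rule based on $G_N$, its boundary and the whole network has limiting accuracy above $\mathrm{Or}_j$.

### 3.3 Structural Features: Fixed Trees

Let $\mathcal G$ be infinite with bounded degree, and fix any node $o$. Let $R_w$ be the effective resistance from $w$ to infinity in $T_w$, with unit edge resistances, and put $A_r^+=\{w\in A_r:R_w<\infty\}$. For $w\in A_r^+$, let $\theta^w\ge0$ be the unit current flow from $w$ to infinity in $T_w$. Thus $\sum_e(\theta^w_e)^2=R_w$.

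*Definition 2 (Electrical Depth).* The electrical depth of $w\in A_r^+$ is
$$D_w(N)=\sum_{e\subset T_w\cap G_N}\theta^w_e .$$

Given the weights, one pass over $G_N$ computes all these numbers.

### 3.4 Structural Features: Random Trees

Let $q$ be a degree law with finite third moment. Put $p_k=(k+1)q_{k+1}/\sum_d dq_d$, and assume $m=\sum_k kp_k>1$. In the *Galton–Watson network*, the root has degree law $q$ and all other nodes have offspring law $p$. This is the local limit of the configuration model, and Poisson $q$ gives the limit of sparse Erdős–Rényi graphs. The source is the root, and $\mathbf P$ denotes the law conditioned on the tree being infinite. The root is hidden, so all rules, including the oracle's, must be invariant under relabeling.

Write $\mathcal L(\beta)=\mathbb Ee^{-\beta X}$, and choose the time unit so that $m\mathcal L(1)=1$. This does not affect $G_N$. For a tree with offspring law $p$ infected from its root, let
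$$W=\lim_{n\to\infty}\sum_{|x|=n}e^{-\sigma_x}.$$

*Definition 3 (Sketch).* Root $G_N$ at a centroid $o_N$, that is, a node all of whose branches have at most $N/2$ nodes. Let $n_w$ be the subtree sizes. The $r$-sketch $(B,y)$ consists of the ball $B$ of radius $r$ about $o_N$ and, for $w\in B\setminus\{o_N\}$, the number $y_w$ obtained by rounding $n_w/N$ down to a multiple of $2^{-r^2}$.

To score a candidate $v\in B$ at depth less than $r$, draw delays on $B$ and let $\sigma^v$ be the passage times from $v$. Draw independent copies $W_x$ of $W$ for the nodes at depth $r$, and put
$$\mu_w=\frac{\sum_{x\in T_w,\ |x|=r}e^{-\sigma^v_x}W_x}{\sum_{|x|=r}e^{-\sigma^v_x}W_x}.\tag{1}$$
Let $\Lambda(v)$ be the probability that the denominator is positive and every $\mu_w$ rounds down to $y_w$. Then $-\log_2\Lambda(v)$ is the code length of $y$ given the source $v$. Our estimator prefers short code lengths.

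## 4 ALGORITHM FOR RANDOM TREES

The score $\Lambda$ depends on $p$ and $f$. Algorithm 1 learns both from the same snapshot, using the depth profile to identify the Laplace transform of the delays.

**ALGORITHM 1: Minimum Sketch Length**

**Input:** the unlabeled tree $G_N$ and a radius $r\ge2$.
**Output:** a ranking of candidate sources.

1. Compute $o_N$, the subtree sizes, and the number $h_k$ of nodes at each depth $k$.
2. Form the $r$-sketch $(B,y)$ and set $\ell=\lceil\log\log N\rceil$.
3. Let $\hat p$ be the empirical offspring law of the nodes at depth $\ell$, and let $\hat m$ be its mean.
4. For $i\le\ell$, put $z_i=1-2^{-i}$ and $\hat\beta_i=\log(\sum_k h_kz_i^k)/\log N$.
5. Among the uniform laws $\nu$ on $\ell$ points of $\{1/\ell,2/\ell,\dots,\ell\}$, repetitions allowed, let $\hat\nu$ minimize
$$\sum_{i\le\ell}2^{-i}\Big|\int e^{-\hat\beta_ix}\,\nu(dx)-\min\{1,1/(z_i\hat m)\}\Big|.$$
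6. For each $v$ at depth less than $r$, estimate $\Lambda(v)$ by the frequency $\hat\Lambda(v)$ in $\lceil\sqrt N\rceil$ simulations of (1). Use delays from $\hat\nu$, and replace $W$ by the generation-$\ell$ sum in a tree with offspring law $\hat p$.
7. Rank by decreasing $\omega_v\hat\Lambda(v)$, where the tie-breakers $\omega_v$ are independent and uniform on $[1,1+2^{-r}]$.

We count real arithmetic and sampling operations. Lines 1 and 2 take $O(N)$ time by message passing. Lines 3–7 are stopped after $N$ operations. If they are stopped or undefined, the centroid is returned. We show in Section 7.3 that for fixed $r$ this has probability $o(1)$.

## 5 MAIN RESULTS

### 5.1 Sufficient Features on Every Bounded-Degree Tree

**Theorem 1.** *Let $\mathcal G$ be an infinite tree of bounded degree, let $f$ be log-concave, and let $v^*$ have any prior distribution $\lambda$. Fix $j$. There are $j$-list rules $L_r$, depending on $(\mathcal G,f,\lambda)$, whose output probabilities are continuous functions of $[(D_w(N))_{w\in A_r^+}]$ alone, such that*
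$$\lim_{r\to\infty}\liminf_{N\to\infty}\mathbf P(v^*\in L_r)=\mathrm{Or}_j .$$
*If all degrees are at least 3 and $\lambda$ has finite support, the error at radius $r$ is $O(e^{-cr})$.*

For example, a bounded-degree geometric tree with growth exponent $\alpha\le1$ is recurrent. Then $A_r^+$ is empty, and in the limit no rule beats guessing from the prior. The complete-detection statements in [20, 25] concern a source placed at the root, which corresponds to a prior concentrated on one node.

### 5.2 Optimal Model-Free Detection on Random Trees

**Theorem 2.** *Consider a Galton–Watson network with $m>1$ and a finite third degree moment, and let $f$ be log-concave. There are $C,c>0$, depending only on $(q,f)$, such that for all $j,K\ge1$ and $r\ge2$, the first $j$ nodes $L_{r,N}$ returned by Algorithm 1 satisfy*
$$\liminf_{N\to\infty}\mathbf P(v^*\in L_{r,N})\ \ge\ \mathrm{Or}_j(K)-C\big(e^{-cr}+K^{-c}\big).$$

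Letting $K\to\infty$ shows that a radius of order $\log(1/\varepsilon)$ comes within $\varepsilon$ of the best possible limiting accuracy. Letting $r\to\infty$ gives $\mathrm{Or}_j(K)\le\mathrm{Or}_j+CK^{-c}$.

*Remark.* Suppose each infected node independently reports, with probability $\pi$, how long ago it was infected. With probability at least $1-K\pi$, none of the first $K$ nodes reports. The limiting gain from these reports is therefore at most $\min_K(CK^{-c}+K\pi)$, which is bounded by a positive power of $\pi$, up to a constant.

For exponential delays, memorylessness already makes the $K$-oracle equivalent to a snapshot at size $K$. In that case the new content is the sufficiency of the sketch, the rates, and the algorithm.

## 6 PERFORMANCE EVALUATION

Our comparison is analytical. The rumor center is a centroid [20]. If the $k$ infected branches at $v$ have sizes $n_i$ and volumes (degree sums) $V_i$, and $G_N$ has volume $V$, then ITE minimizes $V^{2k}\prod_iV_i^{2(n_i-1)}$ [25, Eq. (10)].

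**Theorem 3.** *Let $q_3=\varepsilon$ and $q_2=1-\varepsilon$ with $0<\varepsilon\le1/2$, and let the delays be exponential. As $N\to\infty$, the detection probabilities of rumor centrality and ITE have upper limit at most $\varepsilon$. In contrast, $\mathrm{Or}_1\ge c_0\sqrt\varepsilon$ for an absolute constant $c_0>0$.*

By Theorem 2, Algorithm 1 with a large enough radius improves on both baselines by a factor of order at least $\varepsilon^{-1/2}$.

## 7 PROOFS

### 7.1 Comparing Features with Timestamps

We treat two settings together.

**(F)** The tree is fixed and has bounded degree. Normalize $\mathbb EX=1$, and put $Z_w=\sum_e\theta^w_e(X_e-1)$ for $w\in A_r^+$. We write **(F3)** for the subcase with minimum degree at least 3.

**(R)** The tree is the Galton–Watson network rooted at $o$, not conditioned on being infinite. Put $A_r^+=A_r$ and $Z_w=-\log W_w$, where $W_w$ is the limit $W$ for $T_w$.

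Let $P_v$ be the law of the tree and the increments $\sigma_{e^+}-\sigma_{e^-}$ when the source is $v$. The increments are independent, with density $f(-x)$ on the path from $o$ to $v$ and $f(x)$ elsewhere. Candidates will lie in $B_\rho$, and in (R) we condition on $B_\rho$.

Let $\mathcal F_r$ be generated by the tree and all differences of infection times within $\bigcup_{w\in A_r}T_w$. These σ-fields decrease in $r$. The complement $\mathcal C_r$ of this union is finite. We will use the following observation.

**(O)** If all of $\mathcal C_r$ is infected before $t_K$, the $K$-oracle's data can be reconstructed from $\mathcal F_r$. Indeed, $G_K$ then consists of $\mathcal C_r$ and the $K-|\mathcal C_r|$ earliest other nodes.

For $w\in A_r^+$, put $Y_w=\sigma_w+Z_w+\xi_w$, where the $\xi_w$ are independent artificial noises specified below. Let $\mathcal Y_r=(B_r,A_r^+,[Y])$.

**Proposition 1.** *Let $1\le\rho<r$ and $\lambda_v\in[0,1]$. Let $\hat L$ consist of the first $j$ nodes of $B_\rho$, ranked by $\lambda_v$ times the $P_v$-likelihood of $\mathcal Y_r$, with random tie-breaking. For every $E\in\mathcal F_r$ and every $j$-list rule $L$ based on $\mathcal F_r$,*
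$$\sum_{v\in B_\rho}\lambda_vP_v(E,\,v\in L)\le\sum_{v\in B_\rho}\lambda_vP_v(E,\,v\in\hat L)+|B_\rho|^2\,\mathrm{err}(\rho,r),$$
*where $\mathrm{err}(\rho,r)\to0$ as $r\to\infty$. In (F3) and (R), $\mathrm{err}(\rho,r)\le C^\rho e^{-cr}$.*

We need two lemmas, proved at the end of this subsection. Write $H^2(\nu,\nu')=\int(\sqrt{d\nu}-\sqrt{d\nu'})^2$. This quantity is subadditive over products and does not increase under a common randomized map.

**Lemma 1.** *For $a,A>0$ there are $\eta>0$ and $\kappa>1$ with the following property. Let $S\in\mathbb R^n$ have a log-concave density. Let $g$ be a bounded random variable whose conditional laws $\nu_s$ given $S=s$ are defined for all $s$, depend only on $[s]$, and satisfy*
$$H^2(\nu_s,\nu_{s'})\le\sum_wI_w(s_w-s'_w)^2.\tag{2}$$
*For $I_w>0$, let the $Z_w$ be independent of each other and of $S$, with $\mathbb Ee^{a\sqrt{I_w}|Z_w|}\le A$. Let $\sqrt{I_w}\,\xi_w$ be further independent variables with density proportional to $e^{-\eta\sqrt{1+x^2}}$. Put $Y=(S_w+Z_w+\xi_w)_{w:I_w>0}$. Then every bounded function $F$ of $S$ satisfies*
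$$\mathbb E\operatorname{Var}(F\mid[Y])\le\kappa\,\mathbb E(F-g)^2 .$$

It is essential that $\kappa$ does not depend on $n$.

**Lemma 2.** *Fix a tree rooted at $w$, with $n_i$ nodes in generation $i$. Consider the infection times in generations $n$ and beyond. Let $\psi_w^n(\delta)$ be the value of $H^2$ between their laws when $w$ is infected at time $0$ and at time $\delta$. Then*
$$\psi_w^3(\delta)\le J_w\delta^2,\qquad J_w=b^2(n_1+n_2+n_3)^2 .$$
*If $J_x\le J$ at every node $x$, then $\lim_n\psi_w^n(\delta)\le3J\delta^2/R_w$.*

*Proof of Proposition 1.* In (F), put $I_w=3J/R_w$, which is zero outside $A_r^+$. The moment condition of Lemma 1 holds uniformly, because $\sum_e(\theta_e^w)^2=R_w$ and $\log\mathbb Ee^{s(X-1)}\le Cs^2$ for small $|s|$. In (R), put $I_w=\mathbb E[J_w\mid w\text{ alive}]$, which is finite because $p$ has finite variance. The moment condition is then Lemma 4(a) below. Choose the $\xi_w$ as in Lemma 1.

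Fix $u,v\in B_\rho$. Let $Q$ be the law under which the increments on the paths from $o$ to $u$ and $v$ have density proportional to $e^{-c|x|}$, and all others have density $f$. For small $c$, both $dP_u/dQ$ and $dP_v/dQ$ are at most $C^\rho$ and depend only on increments in $B_\rho$. Let $\phi$ be either one, and put
$$F_r=\mathbb E_Q[\phi\mid\mathcal F_r],\qquad \bar F_r=\mathbb E_Q[\phi\mid\mathcal Y_r]=\mathbb E_Q[F_r\mid\mathcal Y_r].$$
All norms below are in $L^2(Q)$. The reverse martingale $F_r$ converges to $F_\infty=\limsup_nF_n$.

Condition on $(B_r,A_r)$, and let $S=(\sigma_w-\sigma_o)_{w\in A_r}$. This is a surjective linear image of independent log-concave variables, so it has a log-concave density [6]. The subtrees below $A_r$ and their delays are independent of the increments in $B_r$. Hence $F_r$ is a function of $[S]$, and the $Z_w$ are independent of $S$.

In (F), take $g=F_\infty$. For every $n$, it is a function of time differences beyond depth $n$. So Lemma 2 gives (2), and Lemma 1 gives
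$$\|F_r-\bar F_r\|^2\le\kappa\|F_r-F_\infty\|^2\longrightarrow0.\tag{3}$$

In (F3) and (R), take $g=F_{r+3}$. The first part of Lemma 2 gives (2). In (F3) we use $R_w\le1$, and in (R) we average over the subtrees. With $a_r=\|F_r-F_\infty\|^2$, Lemma 1 and orthogonality of martingale increments give
$$\|F_r-\bar F_r\|^2\le\kappa\|F_r-F_{r+3}\|^2=\kappa(a_r-a_{r+3}).$$
Next, $[\sigma+Z]$ is $\mathcal F_n$-measurable for every $n\ge r$. In (F), $\sigma_w+Z_w$ is the limit of the $\theta^w$-average of $\sigma_x-k$ over generation $k$ of $T_w$. In (R), it equals $-\log\sum_{x\in A_n\cap T_w}e^{-\sigma_x}W_x$. Since the noise is independent, $\|F_r-F_n\|\le\|F_r-\bar F_r\|$. Letting $n\to\infty$ yields $a_r\le\kappa(a_r-a_{r+3})$, that is, $a_{r+3}\le(1-1/\kappa)a_r$. Therefore
$$\|F_r-\bar F_r\|\le C^\rho e^{-cr}.\tag{4}$$

It remains to compare the lists. Let $\varphi_v$ be $\lambda_v$ times the density of $P_v$ on $\mathcal F_r$ and the auxiliary randomness, relative to a common measure. Match each node of $(L\cap B_\rho)\setminus\hat L$ with a distinct node of $\hat L\setminus L$. This gives
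$$\sum_{u\in L\cap B_\rho}\varphi_u-\sum_{v\in\hat L}\varphi_v\le\sum_{u,v\in B_\rho}(\varphi_u-\varphi_v)_+\,\mathbf 1\{u\notin\hat L,\ v\in\hat L\}.$$
The integral of each term on the right can be computed with the measure $Q$ for that pair. On the indicated event, $\lambda_u\bar F_r^u\le\lambda_v\bar F_r^v$. So the integral is at most $\|F_r^u-\bar F_r^u\|+\|F_r^v-\bar F_r^v\|$. Integrate the display over $E$ and apply (3) or (4). □

*Proof of Lemma 1.* We first show that $\zeta_w=Z_w+\xi_w$ has a density $e^{-\Psi_w}$ with
$$\Psi_w''>0,\qquad \mathbb E\big[1/\Psi_w''(\zeta_w)\big]\le\kappa_0/I_w,\tag{5}$$
where $\kappa_0$ depends only on $a,A$. Rescale so that $I_w=1$, and drop the subscript. The function $\chi(x)=\sqrt{1+x^2}$ is 1-Lipschitz and at least 1, and $\chi''=\chi^{-3}$. Hence
$$(1+|z|)^{-3}\le\chi''(x-z)/\chi''(x)\le(1+|z|)^3 .$$
Let $\mathbb E_x$ refer to the law of $Z$ tilted by $e^{-\eta\chi(x-Z)}$. Differentiation gives
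$$\Psi''(x)=\eta\,\mathbb E_x\chi''(x-Z)-\eta^2\operatorname{Var}_x\chi'(x-Z).$$
For $\eta\le a/2$, the normalized tilt lies between $A^{-1}e^{-a|Z|/2}$ and $Ae^{a|Z|/2}$. So the expectation above is at least $c_1\chi''(x)$. The variance is at most
$$\mathbb E_x\big(\chi'(x-Z)-\chi'(x)\big)^2\le c_2\chi''(x)^2\le c_2\chi''(x).$$
Here $c_1,c_2$ depend only on $a,A$. Taking $\eta=\min\{a/2,\,c_1/(2c_2)\}$ gives $\Psi''\ge\eta c_1\chi^{-3}/2$. The third absolute moment of $\zeta$ is bounded in terms of $a,A$, so (5) follows.

Let $h(s)$ be the mean of $\nu_s$. By Cauchy–Schwarz,
$$|h(s')-h(s)|\le H(\nu_s,\nu_{s'})\big(\|g-h(s)\|_{L^2(\nu_s)}+\|g-h(s)\|_{L^2(\nu_{s'})}\big).$$
Thus $h$ is Lipschitz and ignores the coordinates with $I_w=0$. Letting $s'\to s$ in the best direction gives, almost everywhere,
$$\sum_{w:I_w>0}(\partial_wh)^2/I_w\le4\operatorname{Var}(g\mid S=s).\tag{6}$$

Restrict attention to the coordinates with $I_w>0$. If there are fewer than two, $h$ is constant and (7) below is trivial. Otherwise $[S]$ has a log-concave density $\varrho$. Given $[Y]=[y]$, the vector $\zeta$ has density proportional to
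$$\varrho([y-z])\prod_we^{-\Psi_w(z_w)},$$
and $h(S)=h(y-\zeta)$.

The Brascamp–Lieb inequality [6] states that $\operatorname{Var}h\le\mathbb E\langle(\nabla^2\Phi)^{-1}\nabla h,\nabla h\rangle$ under a density $e^{-\Phi}$ with $\nabla^2\Phi>0$. Here the Hessian dominates $\operatorname{diag}(\Psi_w'')$. A nonsmooth $\varrho$ is handled by Gaussian convolution and dominated convergence, since $\varrho$, $h$ and $\nabla h$ are bounded and (5) holds. Average over $[Y]$, and use the independence of $S$ and $\zeta$ together with (5) and (6):
$$\mathbb E\operatorname{Var}(h(S)\mid[Y])\le\sum_w\mathbb E(\partial_wh(S))^2\;\mathbb E\frac1{\Psi_w''(\zeta_w)}\le4\kappa_0\,\mathbb E(g-h(S))^2.\tag{7}$$
Finally, $\mathbb E(F-g)^2=\mathbb E(F-h)^2+\mathbb E(g-h)^2$. The lemma follows with $\kappa=2+8\kappa_0$. □

*Proof of Lemma 2.* Assume $n_3>0$, since otherwise nothing is observed. For $i=1,2,3$, choose one delay $X^{(i)}$ leading into generation $i$, and condition on its differences with the other delays leading into that generation. The $X^{(i)}$ remain independent, with log-concave conditional densities. Their total variations $b_i$ are independent random variables.

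Shifting all $n_i$ delays by $\delta$ changes their joint density by at most $n_ib|\delta|$ in $L^1$. Dividing by $|\delta|$ and applying Fatou's lemma gives $\mathbb Eb_i\le n_ib$.

Given the differences, the times in generation 3 are determined by the starting time plus $X^{(1)}+X^{(2)}+X^{(3)}$. By [5, Proposition 4.1], a sum of three independent variables whose densities have total variations $b_i$ has Fisher information at most $(b_1b_2+b_1b_3+b_2b_3)/2$. A density with Fisher information $I$ satisfies $H^2\le I\delta^2/4$ under a shift by $\delta$. Averaging over the differences proves the first claim.

Let $R_w^n$ be the resistance from $w$ to generation $n$. We show by induction that $\psi_w^n(\delta)\le3J\delta^2/R_w^n$ for positive multiples $n$ of 3. The case $n=3$ holds because $R_w^3\le3$.

Write $\delta=\delta_1+\delta_2$. Absorb $\delta_1$ in the first three generations, and pass $\delta_2$ on to every node $x$ of generation 3. Formally, compare the joint laws of the observed times and the generation-3 times, subtracting $\delta_2$ from the latter in the shifted process. Hellinger affinities then multiply by translation invariance. With $\Sigma=\sum_x1/R_x^n$, we get
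$$\psi_w^{n+3}(\delta)\le\min_{\delta_1+\delta_2=\delta}\big(J\delta_1^2+3J\Sigma\delta_2^2\big)=\frac{3J\delta^2}{3+1/\Sigma}.$$
Splitting a unit flow among the nodes $x$ in proportion to $1/R_x^n$ shows that $R_w^{n+3}\le3+1/\Sigma$. This completes the induction. Now let $n\to\infty$. □

### 7.2 Proof of Theorem 1

The snapshot reveals $[\sigma+Z]$ through the following lemma.

**Lemma 3.** *In (F), suppose $w\in A_r^+$ and $v^*\notin T_w$. There is a constant $c_f$, depending only on $f$, such that $D_w(N)-t_N\to c_f-\sigma_w-Z_w$ almost surely.*

Let $L_r$ be the rule $\hat L$ of Proposition 1, with $-D_w(N)+\xi_w$ in place of $Y_w$. Its output probabilities are continuous because the noise has a density. By Lemma 3, for each source in $B_\rho$ its accuracy converges to that of $\hat L$.

For fixed $r$, the event in (O) has probability tending to 1 as $K\to\infty$. Proposition 1 therefore gives
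$$\mathrm{Or}_j\le\liminf_N\mathbf P(v^*\in L_r)+\lambda(B_\rho^c)+|B_\rho|^2\,\mathrm{err}(\rho,r).$$
Let $\rho\to\infty$ sufficiently slowly with $r$. The opposite inequality was noted in Section 3.2. For the exponential rate, fix $\rho$ so that $B_\rho$ contains the support of $\lambda$. This proves Theorem 1. □

*Proof of Lemma 3.* Shift time so that $\sigma_w=0$. Write $\theta=\theta^w$ and $D(t)=\sum_e\theta_e\mathbf 1\{\sigma_{e^+}\le t\}$. Only finitely many nodes are infected by time $t$, because $\sum_xe^{-\beta\sigma_x}$ has finite mean for large $\beta$.

Let $U(t)$ be the expected number of renewals in $(0,t]$ with interarrival density $f$, and put $U(t)=0$ for $t<0$. For a density with mean 1 and an exponential moment, Stone's theorem [23] gives $U(t)=t+c_f+O(e^{-ct})$. Define
$$k(x,X)=\mathbf 1\{x\ge0\}\big(\mathbf 1\{X\le x\}+U(x-X)-U(x)-1+X\big).$$
The renewal equation gives $\mathbb Ek(x,X)=0$. Stone's estimate gives $\mathbb Ek(x,X)^2\le Ce^{-cx}$ for $x\ge0$. By conservation of flow,
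$$D(t)-U(t)=\sum_e\theta_e(1-X_e)\mathbf 1\{\sigma_{e^-}\le t\}+\sum_e\theta_e\,k(t-\sigma_{e^-},X_e).$$

Reveal $X_e$ when $e^-$ is infected. The first sum is the conditional expectation of $-Z_w$ given the revealed delays, so it converges to $-Z_w$ almost surely.

The terms of the second sum are orthogonal. Its second moments, summed over $t\in\delta\mathbb N$, are therefore at most $C_\delta\sum_e\theta_e^2<\infty$. So it tends to zero almost surely along $\delta\mathbb N$, for every rational $\delta>0$. Since $D$ is increasing, $D(t)-t\to c_f-Z_w$ along all real $t$. □

### 7.3 Proof of Theorem 2

Since $\gamma=m\mathcal L(2)<1$ and $p$ has finite variance, the martingale defining $W$ converges in $L^2$, and $W>0$ almost surely on survival. Nerman's theorem [17] gives
$$e^{-t}\,\#\{x:\sigma_x\le t\}\to c_*W\quad\text{almost surely},\tag{8}$$
with $c_*>0$. The same holds, with another constant, when each node is weighted by a positive bounded function of its number of children. In particular, $t_N=\log N+O(1)$.

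We use the following estimates, proved at the end of this subsection. In them, depths are measured from the source.

**Lemma 4.**

*(a) For some $a>0$, $\mathbb E[e^{a|\log W|}\mid W>0]<\infty$.*

*(b) The proportion of $G_N$ in $T_w$ converges almost surely to a limit $\mu_w$ with no atoms in $(0,1)$, and $\max_{|w|=n}\mu_w\to0$. The centroid eventually equals a node $o_\infty$ whose branches all have limiting proportion below $1/2$. Moreover, $\mathbf P(|o_\infty|\ge n)\le Ce^{-cn}$.*

*(c) There is $C_1$ such that for $K\ge e^{C_1r}$, the set $\mathcal C_r$ centered at $o_\infty$ is infected before $t_K$ with probability at least $1-Ce^{-cr}$.*

By (b), the $r$-sketch of $G_N$ is eventually constant. Call its final value the limit sketch.

**Step 1: Centering at the centroid.** The Galton–Watson network is unimodular [2, Example 1.1]. This means that $\mathbb E\sum_x\Phi(\mathcal G,o,x)=\mathbb E\sum_x\Phi(\mathcal G,x,o)$ for every nonnegative isomorphism-invariant $\Phi$.

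For an invariant rule $L$, let $\Phi(\mathcal G,v,u)$ be the probability, given the tree and the source $v$, that $o_\infty=u$, $v\in L$ and $d(u,v)\le\rho$. With $s$ the survival probability, we obtain
$$\mathbf P\big(v^*\in L,\ d(v^*,o_\infty)\le\rho\big)=\frac1s\,\mathbb E\sum_{v\in B_\rho}P_v(o_\infty=o,\ v\in L).\tag{9}$$

Let $K\ge e^{C_1r}$. By (O) and Lemma 4(c), we may replace the oracle by a rule based on $\mathcal F_r$ centered at $o_\infty$, at a cost of $Ce^{-cr}$. The event $\{o_\infty=o\}$ belongs to $\mathcal F_r$, because finitely many nodes do not affect limiting proportions.

Apply (9), then Proposition 1 with $\lambda_v=1$, then (9) again. With $\hat L$ centered at $o_\infty$, this gives
$$\mathrm{Or}_j(K)\le\mathbf P(v^*\in\hat L)+Ce^{-c\rho}+C\,\mathbb E|B_\rho|^2\,C^\rho e^{-cr}.$$
We have $\mathbb E|B_\rho|^2\le C^\rho$. Taking $\rho$ to be a small multiple of $r$ makes the total error at most $Ce^{-cr}$. Bounded values of $r$ are absorbed into $C$.

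**Step 2: Rounding.** Orient subtrees away from $o_\infty$. When $d(v^*,o_\infty)<r$, we have $[\sigma+Z]=[(-\log\mu_w)_{w\in A_r}]$. So $\hat L$ uses only the ball, its limiting proportions and the noise.

On this event, $\mu_w=e^{-\sigma_w}W_w/M$ for $w\in A_r$, where $M$ is the sum of $e^{-\sigma_x}W_x$ over the neighbors $x$ of the source. By Lemma 4(a), for small $a\le1$, the sum of $(e^{\sigma_w}/W_w)^a$ over alive nodes at distances $1,\dots,2r$ from the source has mean at most $C^r$. Also $\mathbb EM<\infty$. By Markov's inequality, with probability at least $1-Ce^{-cr}$,
$$\sum_{w\in A_r}1/\mu_w\le e^{Cr}.$$
For large $r$, the alive nodes at depth $r$ are then exactly those with $y_w>0$, and
$$\sum_{w\in A_r}|\log y_w-\log\mu_w|\le2^{1-r^2}e^{Cr}.$$
The noise has a Lipschitz log-density. Hence replacing $\mu$ by $y$ changes the accuracy of $\hat L$ by at most $Ce^{-cr}$.

Let $\mathrm{Sk}_j(r)$ be the best accuracy of a rule that uses only the limit sketch and returns nodes at depth less than $r$. We have shown that $\mathrm{Or}_j(K)\le\mathrm{Sk}_j(r)+Ce^{-cr}$ for $K\ge e^{C_1r}$. The sketches are nested, so $\mathrm{Sk}_j(r)$ is nondecreasing in $r$. Applying the bound at radius $\min\{r,\lfloor(\log K)/C_1\rfloor\}$ gives, for all $r$ and $K$,
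$$\mathrm{Or}_j(K)\le\mathrm{Sk}_j(r)+C(e^{-cr}+K^{-c}).\tag{10}$$

**Step 3: The best use of the sketch.** Under $P_v$ with $|v|<r$, given $B_r$, the limiting proportions have the law (1). On survival, $o_\infty=o$ exactly when all their rounded values are below $1/2$. By (9) with $\rho=r-1$, the accuracy of a sketch rule is
$$\frac1s\,\mathbb E\sum_y\ \sum_{v\in L(B_r,y)}\Lambda_{B_r,y}(v),$$
where $y$ ranges over rounded vectors with all entries below $1/2$. Ranking by $\Lambda$ therefore attains $\mathrm{Sk}_j(r)$, and ranking by $\omega_v\Lambda(v)$ loses at most $2^{-r}$.

Nodes with $\Lambda(v)=0$ contribute nothing, and the positive values $\omega_v\Lambda(v)$ are almost surely distinct. In view of (10), it remains to show that $\hat\Lambda(v)\to\Lambda(v)$ in probability and that the algorithm finishes.

**Step 4: Learning the model.** By a Chernoff bound and a union bound, the ball of radius $\ell+1$ about $o_\infty$ is infected by time $O(\ell)\ll t_N$ with probability tending to 1. For any fixed center and large $\ell$, the nodes at distance $\ell$ have conditionally independent offspring numbers with law $p$, and their number diverges on survival. Since $o_\infty$ is almost surely a finite node, the law of large numbers shows that $\hat p$ and its first two moments converge in probability to those of $p$.

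Fix $z=z_i$, and define $\beta_i\ge0$ by $\mathcal L(\beta_i)=\min\{1,1/(zm)\}$. We claim that $\hat\beta_i\to\beta_i$ almost surely. Measuring depths from the source changes $\sum_kh_kz^k$ by a bounded factor, so consider $\sum_{x\in G_N}z^{|x|}$.

For $\beta>\beta_i$, the series $\sum_xz^{|x|}e^{-\beta\sigma_x}$ has finite mean. Hence $\sum_{x\in G_N}z^{|x|}=O(e^{\beta t_N})=O(N^\beta)$. Since $\hat\beta_i\ge0$, this settles the case $zm\le1$.

If $zm>1$, retain each edge independently with probability $z$. An infinite Galton–Watson tree almost surely has percolation threshold $1/m$ [15]. So the root cluster is infinite with positive probability given the tree. On that event, (8) applied to the cluster shows that its infected part grows like a positive multiple of $e^{\beta_it}$. Conditionally on the tree and the delays, the mean size of this part is $\sum_{\sigma_x\le t}z^{|x|}$. Fatou's lemma gives the matching lower bound, which proves the claim.

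The candidate laws in line 5 include a sequence converging weakly to $f$. The minimum in that line therefore tends to zero in probability. Pass to a subsequence along which all these convergences are almost sure. Every vague limit of $\hat\nu$ then has Laplace transform $\mathcal L(\beta_i)$ at each positive $\beta_i$. These points accumulate at 1, so by analyticity the limit is $f$. Thus $\hat\nu\to f$ weakly, in probability.

**Step 5: Simulation.** Fix a possible limit sketch and a deterministic sequence of fitted models converging as in Step 4. Write $\hat{\mathcal L}$ for the Laplace transform of $\hat\nu$. Divide the simulated generation-$n$ sum by $(\hat m\hat{\mathcal L}(1))^n$, a factor that cancels in (1). The result is a martingale $\hat W_n$. Its $n$-th increment has second moment at most $C\hat\gamma^n$, where
$$\hat\gamma=\frac{\hat m\hat{\mathcal L}(2)}{(\hat m\hat{\mathcal L}(1))^2}\to\gamma<1.$$
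Each fixed generation converges in law, so $\hat W_\ell\to W$ in law. Extinction probabilities by each fixed generation also converge, so $\liminf\mathbb P(\hat W_\ell=0)\ge\mathbb P(W=0)$. Hence $(\hat W_\ell,\mathbf 1\{\hat W_\ell=0\})$ converges jointly in law.

The ratios (1) have no atoms in $(0,1)$, by the argument for Lemma 4(b), and every $y_w$ is below $1/2$. So the probability of reproducing $y$ converges to $\Lambda(v)$. The sampling error tends to zero by Chebyshev's inequality.

Finally, $G_N$ has height $O(\log N)$, because $\sum_x2^{|x|}e^{-\beta\sigma_x}<\infty$ for large $\beta$. Line 5 examines at most $\ell^{2\ell}=N^{o(1)}$ laws, and each simulated tree has polylogarithmic expected size. For fixed $r$, lines 3–7 thus take $N^{1/2+o(1)}$ operations with probability tending to 1. This proves Theorem 2. □

*Proof of Lemma 4.* (a) The upper tail of $\log W$ is controlled by $\mathbb EW=1$. Given survival, the alive nodes form a leafless Galton–Watson tree of mean $m$ [3]. Follow it to its first node with at least two alive children. Let $\tau$ be the total delay on this path and on the edges to two such children. The path length is geometric, so $A=\mathbb Ee^{a\tau}<\infty$ for small $a$.

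The finite variable $Z=-\log W$ satisfies $Z\le\tau+\min(Z_1,Z_2)$, where $Z_1,Z_2$ are copies of $Z$ and $\tau,Z_1,Z_2$ are independent. Choose $x_0$ with $\mathbb P(Z>x_0)\le1/(2A)$. Then $e_n=\mathbb Ee^{a\min(Z,n)}$ satisfies
$$e_n\le A\big(e^{ax_0}+\mathbb P(Z_1>x_0)\,e_n\big)\le Ae^{ax_0}+e_n/2.$$
So $e_n\le2Ae^{ax_0}$ for every $n$, which proves (a).

(b) By (8), $\mu_w=e^{-\sigma_w}W_w/M$. Given everything except the delay above $w$, this is either strictly monotone in that delay or identically 0 or 1. So it has no atoms in $(0,1)$.

We have $\mathbb E\sum_{|w|=n}(e^{-\sigma_w}W_w)^2\le C\gamma^n$, and by (a), $M$ has a negative moment given survival. Hence $\max_{|w|=n}\mu_w\to0$ almost surely, and this maximum is at least $1/2$ with probability at most $Ce^{-cn}$. The nodes with $\mu_w>1/2$ therefore form a finite path from the source. Its last node is $o_\infty$.

(c) By (b), we may assume $|o_\infty|<r$. Then $\mathcal C_r$ consists of nodes at depth at most $2r$ and finite subtrees rooted at such nodes. A supercritical Galton–Watson tree conditioned to be finite is subcritical [3], so its height has an exponential tail. A union bound shows that $\mathcal C_r$ lies within depth $C_2r$, except with probability $Ce^{-r}$.

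By a Chernoff bound, all nodes within that depth are infected by time $C_3r$, with the same exceptional probability. The expected number infected by time $t$ is at most $e^{2t}\,\mathbb E\sum_xe^{-2\sigma_x}\le Ce^{2t}$. Markov's inequality gives (c) with $C_1=2C_3+1$. □

### 7.4 Proof of Theorem 3

The source has degree 3 with probability $\varepsilon$. For the upper bound, it suffices to show that both baselines eventually select a node of degree 3. For rumor centrality this follows from Lemma 4(b), since two proportions below $1/2$ cannot sum to 1.

Taking logarithms shows that ITE maximizes
$$\mathcal E_N(v)=\frac1N\sum_i(n_i-1)\log(V/V_i).$$
By (8), volume proportions and size proportions have the same limits. So for fixed $v$, $\mathcal E_N(v)$ tends to the Shannon entropy of the limiting branch proportions at $v$, all of which are positive.

If the subtree of $v$ away from the source has at most $\delta N$ nodes, then $\mathcal E_N(v)=O(\delta\log(1/\delta))$ for small $\delta$, because all degrees are 2 or 3. By Lemma 4(b), the ITE estimate therefore stays in a finite set and eventually maximizes the limiting entropy over the whole tree. A node of degree 2 cannot do so. The nearest node of degree 3 splits one of its two branches into two positive parts, which strictly increases the entropy.

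For the lower bound, take $\mathbb EX=1$ and write $p=p_2=3\varepsilon/(2+\varepsilon)\ge\varepsilon$. Condition on the source having degree 2. It lies on a chain whose ends $u_1,u_2$ have degree 3. Their distances $d_1,d_2$ from the source are independent geometric variables with mean $1/p$.

Contracting all other nodes of degree 2 gives a binary tree with independent exponential delays of rate $p$. This is a Yule process, whose limiting proportions split independently and uniformly at each node. Hence $o_\infty\in\{u_1,u_2\}$ exactly when the product of two independent uniform variables on $[1/2,1]$ is below $1/2$. This has probability $2\log2-1>1/3$. The oracle knows $o_\infty$ and chooses one of its three chains uniformly. It chooses the source's chain with probability above $1/9$.

Beyond $u_i$, let $\theta^i$ be the unit flow that splits equally at each branching, and put
$$Y_i=\sigma_{u_i}+\sum_e\theta_e^i(X_e-1).$$
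The oracle can compute $Y_1-Y_2$ from distant timestamps, as in Section 7.1. We have $\mathbb E(\sigma_{u_i}-d_i)^2=1/p$ and $\mathbb E\sum_e(\theta^i_e)^2=\sum_{k\ge1}2^{-k}/p=1/p$. So $Y_1-Y_2-(d_1-d_2)$ has second moment $4/p$, and it exceeds $10/\sqrt p$ in absolute value with probability at most $1/25$.

Outside this event, since $d_1+d_2$ is known, at most $11/\sqrt p$ candidates remain on the chain. A uniform guess among them gives, for every $K$,
$$\mathrm{Or}_1(K)\ge(1-\varepsilon)\Big(\frac19-\frac1{25}\Big)\frac{\sqrt p}{11}\ge c_0\sqrt\varepsilon .\qquad\square$$

## 8 CONCLUSION

For large outbreaks on trees with log-concave delays and an unknown starting time, one number per branch captures asymptotically all information about the source. Electrical depths serve on every tree of bounded degree. Subtree proportions serve on supercritical Galton–Watson networks with a finite third degree moment, where a model-free linear-time algorithm approaches the accuracy of an oracle with all late timestamps.

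The guarantees are asymptotic in $N$, and we have not optimized the algorithm for moderate infection sizes. The proof relies on the joint log-concavity of infection times. Whether comparable features exist for other delay laws, or on graphs with cycles, remains open.
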